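# Noisy Preference Queries: A Direct Proof of the Selection Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot learning from a fallible expert can choose its queries by their expected utility of selection (EUS), a cheap substitute for their expected posterior utility (EPU). Akrour, Schoenauer and Sebag showed that the two optimal values differ by at most $L_N\approx M/19.6433$, where $M$ is the noise scale. This note gives a direct proof with the same constant. Both criteria come from one function of two arguments: EPU maximizes it over the second argument, and EUS is its diagonal. The theorem then follows from one subtraction and one scalar inequality, with no appeal to the theory of noiseless queries. The constant is also shown to be optimal.

## 1 Position of the problem

In Interactive Bayesian Policy Search [1], an expert compares two robot trajectories, and the answer updates a posterior over utility functions. The best query one step ahead maximizes EPU, but evaluating EPU requires an optimization for each possible answer. EUS only averages the utility of the trajectory that the expert picks. Theorem 1 of [1] bounds the cost of using EUS instead.

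The proof in [1] introduces a noiseless expert (subscript $NL$) besides the noisy one (subscript $N$). With stars denoting optimal values, it proceeds along the chain

$$\mathrm{EPU}^*_N\;\le\;\mathrm{EPU}^*_{NL}\;=\;\mathrm{EUS}^*_{NL}\;\le\;\mathrm{EUS}^*_N+L_N. \tag{1}$$

The first two links are imported from Viappiani and Boutilier [5]. The third is a lemma comparing noisy and noiseless selection, whose worst case is found by a change of variable and an inspection of the two real branches of the Lambert function. The proof below compares the two ends of (1) directly.

**Notations.** Trajectories are identified with their feature vectors, which range over a nonempty set $\mathcal T\subseteq\mathbb R^D$. The utility of $\mathbf u$ is $\langle\mathbf w,\mathbf u\rangle$, for an unknown unit vector $\mathbf w$. The archive $\mathcal U_t$ of past judgments is fixed, and $\mathbb E$ denotes expectation under the resulting posterior on $\mathbf w$. For a pair $q=(q_1,q_2)\in\mathcal T^2$, let $z_q=\langle\mathbf w,q_1-q_2\rangle$.

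**Selection-based query criteria** were analyzed by Viappiani and Boutilier [5, 6], who proved the noiseless equivalence and an additive guarantee under logit noise. The idea of reusing the recommendations that follow a query as a new query is theirs, and it underlies the present proof too. Lin et al. [4] and Astudillo et al. [2] give related guarantees under probit and logistic noise, stated relative to the noiseless optimum. Treating the recommendations as free variables is the one-shot formulation of the knowledge gradient [3], which Wu and Gardner [7] use to optimize pairwise queries. The scalar function maximized in section 5.1 and its maximizer come from [1].

## 2 The selection bound

### 2.1 Preference and noise model

Given $\mathbf w$, the expert prefers $q_1$ to $q_2$ with probability $P(z_q)$. Following Eq. (1) of [1],

$$P(z)=\frac12+\frac{z}{2M}\Big(1+\ln\frac{M}{|z|}\Big)\qquad\text{for }0<|z|<M,$$

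with $P(0)=\frac12$, $P(z)=1$ for $z\ge M$, and $P(z)=0$ for $z\le -M$. In particular $P(-z)=1-P(z)$.

The constant of [1] is

$$L_N=\frac{M}{2\lambda}\Big(1-\frac{1+\ln\lambda}{\lambda}\Big),\qquad \lambda=e^{-1/2-\omega},$$

where $\omega=W_{-1}(-\frac12e^{-1/2})$ is the solution $\omega\le-1$ of $\omega e^{\omega}=-\frac12e^{-1/2}$. This equation says that $\lambda=-2\omega$. Hence

$$\lambda=1+2\ln\lambda\qquad\text{and}\qquad\lambda>1, \tag{2}$$

which is all that will be used about $\lambda\approx3.513$.

### 2.2 Active query selection

Let $A_i$ be the event that the expert picks $q_i$ from the query $q$. The two criteria are

$$\mathrm{EUS}_N(q)=\sum_{i=1,2}\Pr(A_i)\,\mathbb E[\langle\mathbf w,q_i\rangle\mid A_i],\qquad
\mathrm{EPU}_N(q)=\sum_{i=1,2}\Pr(A_i)\sup_{\mathbf u\in\mathcal T}\mathbb E[\langle\mathbf w,\mathbf u\rangle\mid A_i],$$

where an answer of probability zero contributes zero. Their suprema over $q\in\mathcal T^2$ are $\mathrm{EUS}^*_N$ and $\mathrm{EPU}^*_N$. No supremum is assumed to be attained.

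The only estimate required concerns two real numbers.

**Lemma 1** *For all $z\in\mathbb R$ and $p\in[0,1]$,* $\;(p-P(z))\,z\le L_N$.

**Theorem 1** (Akrour, Schoenauer and Sebag [1]) *For every archive, and indeed for every distribution of $\mathbf w$ on the unit sphere,*

$$\mathrm{EUS}^*_N\;\ge\;\mathrm{EPU}^*_N-L_N.$$

Both statements are proved in section 5. Since $\mathrm{EPU}_N(q)\ge\mathrm{EUS}_N(q)$ by definition, any query maximizing $\mathrm{EUS}_N$ is also within $L_N$ of optimal for $\mathrm{EPU}_N$.

## 3 Optimality of the constant

It is observed in [1] that the loss $L_N$ between noiseless and noisy selection can occur for a given query. This leaves open whether the theorem, which compares optima over all queries, holds with a smaller constant. It does not.

**Claim 1** *For every $M>0$, there are five trajectories in $\mathbb R^2$ and a sequence of archives such that, starting from the uniform prior, $\mathrm{EPU}^*_N-\mathrm{EUS}^*_N\to L_N$.*

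In this instance, two poor trajectories reveal the expert's utility without error, whereas the two good ones are easily confused. The claim plays no part in the proof of Theorem 1.

## 4 Discussion and Perspectives

The proof is simpler in two ways. First, the three links of (1) are replaced by the single identity (3) below. The two noiseless criteria, their equivalence, the comparison of noisy with noiseless information, and the choice of optimal recommendations all become unnecessary. Second, no equation is solved in the scalar estimate. The relevant derivative is convex and has two known zeros, which determines its sign.

The shorter argument loses no generality. Lemma 1 allows any $p$, so $P(z_q)$ in (3) can be replaced by any measurable function of $\mathbf w$ with values in $[0,1]$. Thus $\mathrm{EUS}^*_N+L_N$ bounds the expected posterior utility of every question with two possible answers, including a noiseless comparison. For another noise model, section 5.2 applies unchanged, with $\sup_{z,p}(p-P(z))z$ in place of $L_N$.

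## 5 Supplementary Material

Sections 5.1 and 5.2 form the entire proof of the theorem.

### 5.1 Proof of Lemma 1

The substitution $(z,p)\mapsto(-z,1-p)$ leaves $(p-P(z))z$ unchanged, so assume $z\ge0$. The expression is nonpositive if $z=0$ or $z\ge M$. For $z=Mx$ with $0<x<1$, it is at most

$$(1-P(z))\,z=\tfrac M2 f(x),\qquad\text{where } f(x)=x(1-x+x\ln x).$$

The derivative $f'(x)=1-x+2x\ln x$ is convex, and it vanishes at $1$ and, by (2), at $1/\lambda$. It is therefore nonnegative on $(0,1/\lambda]$ and nonpositive on $[1/\lambda,1]$. Hence $\frac M2f(x)\le\frac M2f(1/\lambda)=L_N$. □

### 5.2 Proof of Theorem 1

For $q,r\in\mathcal T^2$, let $V(q,r)$ be the expected utility of asking $q$ and recommending $r_i$ when the expert picks $q_i$:

$$V(q,r)=\sum_{i=1,2}\Pr(A_i)\,\mathbb E[\langle\mathbf w,r_i\rangle\mid A_i]=\mathbb E\big[\langle\mathbf w,r_2\rangle+P(z_q)\,z_r\big].$$

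By definition, $\mathrm{EPU}_N(q)=\sup_rV(q,r)$ and $\mathrm{EUS}_N(r)=V(r,r)$. Lemma 1 gives

$$V(q,r)-V(r,r)=\mathbb E\big[(P(z_q)-P(z_r))\,z_r\big]\le L_N. \tag{3}$$

So $V(q,r)\le\mathrm{EUS}^*_N+L_N$, and the supremum over $q$ and $r$ yields the theorem. □

### 5.3 Proof of the claim made in Section 3

The function $P$ is continuous, and strictly increasing on $[-M,M]$. Let $\eta>0$ be the unique solution of $P(\eta)=2/3$, and let $m=M/\lambda$. By section 5.1, $mP(m)=m-L_N$. Let $\mathcal T$ consist of

$$\mathbf a=(m,0),\quad\mathbf b=(0,m),\quad\mathbf c=(0,-M),\quad\mathbf d=(-M,0),\quad\mathbf c'=\mathbf c-(\eta,\eta).$$

Suppose first that $\mathbf w$ is uniform on the two points $(1,0)$ and $(0,1)$. The query $(\mathbf c,\mathbf d)$ has utility difference $\pm M$ and so reveals $\mathbf w$, giving $\mathrm{EPU}^*_N=m$. The query $(\mathbf a,\mathbf b)$, in either order, has $\mathrm{EUS}_N=mP(m)\ge m/2$. Every other query omits $\mathbf a$ or $\mathbf b$. Its utilities are then at most $0$ for one value of $\mathbf w$ and at most $m$ for the other, so its $\mathrm{EUS}_N$ is at most $m/2$. Thus $\mathrm{EUS}^*_N=m-L_N$, and the gap equals $L_N$.

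Now take the archive with $2n$ judgments $\mathbf c\succ\mathbf c'$ and $n$ judgments $\mathbf c'\succ\mathbf c$. Its posterior density on the unit circle is proportional to $g(\mathbf w)^n$, where

$$g(\mathbf w)=s^2(1-s),\qquad s=P\big(\eta(w_1+w_2)\big).$$

The continuous function $g$ is maximal exactly where $s=2/3$, that is, where $w_1+w_2=1$. On the circle, these are the points $(1,0)$ and $(0,1)$. The posterior mass outside any neighborhood of these points therefore tends to zero. Since $g$ is symmetric in $w_1$ and $w_2$, the posteriors converge weakly to the two-point distribution above. Each of the finitely many $V(q,r)$ is the expectation of a continuous function of $\mathbf w$, so both optimal values converge, and their difference tends to $L_N$. □
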